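\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\WO}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\nb}{\overline{n}}
\newcommand{\mb}{\overline{m}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\net}{\operatorname{net}}

\title{A Short Proof of the Parameterized Dichotomy\\ for Approval Committees with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Misra, and Narahari classified the parameterized complexity of choosing a committee from approval votes when some votes may be discarded. Their classification covers the minisum, net disapproval, and disapproval rules and the subsets of five parameters. We give a short, self-contained proof of it. All hardness results come from the incidence matrix of a graph, two symmetries of that matrix, and one padding lemma. The only external result we use is the \WO-hardness of \textsc{Clique}. We also show that the one case left open in the arXiv version of their paper is fixed parameter tractable.
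\end{abstract}

\section{Introduction}

In an approval election, each voter names the candidates he or she finds acceptable. A common way to elect a committee of a given size is to measure its distance from each vote and minimize the sum. A few unusual votes can affect the outcome, so one may prefer a committee that is close to most of the electorate. The votes left out are called \emph{outliers}.

\paragraph{Motivation} Dey, Misra, and Narahari~\cite{DMN} showed that allowing outliers makes three otherwise easy rules intractable, and they determined which parameters restore tractability. Their hardness proof has five reductions, three of them stated for \textsc{Clique} on regular graphs, and two different constructions with dummy candidates. Seven further combinations of a rule and a reduction are left to the reader by analogy. Our aim is a proof in which every case can be checked in full in about two pages.

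\paragraph{Our Framework} We view an election as a binary matrix with a row for each vote and a column for each candidate. A solution is then a submatrix. Complementing the matrix preserves the minisum score, and transposing it preserves the other two scores. Each operation permutes the parameters, so it turns one hardness result into another.

\subsection{Our Contributions}

For sets of candidates $X$ and $S$, the \emph{minisum}, \emph{disapproval}, and \emph{net disapproval} scores are
\[
h(X,S)=|X\,\Delta\, S|,\qquad \dis(X,S)=|X\setminus S|,\qquad \net(X,S)=|X\setminus S|-|X\cap S|.
\]
For each such score $s$, the score $s(X,\VV^*)$ on a collection of votes is the sum of $s(X,S)$ over $S\in\VV^*$. As in~\cite{DMN}, several voters may cast the same vote.

\noindent\fbox{\begin{minipage}{.97\linewidth}
$s$-\textsc{Outliers}\\
\textbf{Input:} A collection $\VV$ of $n$ votes over a set $\CC$ of $m$ candidates, sizes $n^*\le n$ and $m^*\le m$, and an integer target $t$.\\
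\textbf{Question:} Is $s(X,\VV^*)\le t$ for some $X\subseteq\CC$ with $|X|=m^*$ and some $\VV^*\subseteq\VV$ with $|\VV^*|\ge n^*$?
\end{minipage}}

Put $\nb=n-n^*$ and $\mb=m-m^*$, and let $\QQ$ be any subset of $\{m^*,\mb,n^*,\nb,t\}$. We prove the following three theorems.

\begin{theorem}\label{thm:ms}
With parameters $\QQ$, \textsc{Minisum-Outliers} is \FPT{} if $\QQ$ includes $\{m^*,\mb\}$, $\{n^*,\nb\}$, or $\{\nb,t\}$. For every other $\QQ$ it is \WO-hard.
\end{theorem}

\begin{theorem}\label{thm:net}
With parameters $\QQ$, \textsc{Net-Disapproval-Outliers} is \FPT{} if $\QQ$ includes $\{m^*,\mb\}$ or $\{n^*,\nb\}$. For every other $\QQ$ it is \WO-hard.
\end{theorem}

\begin{theorem}\label{thm:dis}
With parameters $\QQ$, \textsc{Disapproval-Outliers} is \FPT{} if $\QQ$ includes $\{m^*,\mb\}$, $\{n^*,\nb\}$, or $\{\nb,\mb,t\}$. For every other $\QQ$ it is \WO-hard.
\end{theorem}

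These are the main theorems (Theorems 2--4) of~\cite{DMN}, together with the case $\QQ=\{\nb,\mb,t\}$ of Theorem~\ref{thm:dis}, which is left open there. Net disapproval can be negative, but all our hard instances have $t\ge0$. Thus Theorem~\ref{thm:net} also holds with $|t|$ as the parameter.

\subsection{Related Work}

The closest work is~\cite{DMN}. Our numbering and comparisons refer to its arXiv version; we have not compared with the later published version~\cite{DMN17}. Several ingredients come from that paper. Proposition~\ref{prop:enum} and Lemma~\ref{lem:ms} are its algorithms. Its reductions also use incidence matrices, a device familiar from the hardness proof for balanced biclique~\cite{Johnson}. Its Lemma~5 uses a block of dummy candidates supported by dummy votes, and its Lemma~9 uses complementation to relate two versions of disapproval.

Our simplification is to let the original votes approve some of the dummy candidates. Net disapproval then tests whether a vote and the committee are nested, in either direction and whatever the size of the vote. This one construction brings the target to zero and removes the need for regular graphs. The two symmetries supply the remaining cases.

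Transposition also repairs one step. Lemma~2 of~\cite{DMN} treats net disapproval with parameters $(n^*,\mb,t)$ by taking the votes $U\setminus e$ for the edges $e$ of a graph $(U,E)$, with $\mb=k$ and $t=0$. Once $|U|\ge k+4$, every such vote has nonpositive score against every committee, so the target is met with or without a clique.

Finally, disapproval with $t=0$ is the constraint bipartite vertex cover problem, which is \FPT{} in $(\nb,\mb)$~\cite{FN}. Lemma~\ref{lem:dis} adds a third branch to the usual search tree for that problem.

\section{Preliminaries}

\paragraph{Approval Voting} The three scores can be written as
\begin{equation}\label{eq:scores}
\net(X,S)=|X|-2|X\cap S|,\qquad h(X,S)=\net(X,S)+|S|,\qquad \dis(X,S)=\tfrac12\bigl(\net(X,S)+|X|\bigr).
\end{equation}
We call $X$ and $S$ \emph{nested} if one contains the other, that is, if $|X\cap S|=\min(|X|,|S|)$.

To \emph{complement} an instance, replace each vote $S$ by $\CC\setminus S$ and exchange $m^*$ with $\mb$. Since $(\CC\setminus X)\,\Delta\,(\CC\setminus S)=X\,\Delta\,S$, this preserves the answer under minisum. It also preserves nestedness.

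To \emph{transpose} an instance, transpose its matrix and exchange $n^*$ with $m^*$, and hence $\nb$ with $\mb$. Disapproval counts the zeros of the chosen submatrix, and net disapproval counts its zeros minus its ones. For these two rules, therefore, the transposed instance asks whether exactly $n^*$ votes and at least $m^*$ candidates of the original election have score at most $t$.

\paragraph{Algorithmic Terminology} A problem is \FPT{} if it can be solved in time $O^*(f)$, where $f$ is a computable function of the parameters and $O^*$ hides a polynomial in the input size. \textsc{Clique} asks whether a simple graph has $k$ pairwise adjacent vertices, and it is \WO-hard with parameter $k$~\cite{DF}. To prove \WO-hardness for $\QQ$, it suffices to give a polynomial time reduction from \textsc{Clique} in which every member of $\QQ$ is bounded by a computable function of $k$.

\section{Parameterized Complexity Results}

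\subsection{\FPT{} Algorithms}

\begin{proposition}[\cite{DMN}]\label{prop:enum}
For all three rules, $s$-\textsc{Outliers} can be solved in time $O^*(2^m)$ and in time $O^*(2^n)$.
\end{proposition}

\begin{proof}
Given $X$, it is optimal to keep the $n^*$ votes of least score and any other votes of negative score. Given $\VV^*$, it is optimal by~\eqref{eq:scores} to elect the $m^*$ candidates with the most approvals in $\VV^*$. Try every $X$, or every $\VV^*$.
\end{proof}

The next two algorithms concern nonnegative scores, so we assume $t\ge0$.

\begin{lemma}[\cite{DMN}]\label{lem:ms}
\textsc{Minisum-Outliers} can be solved in time $O^*(2^{\nb+t})$.
\end{lemma}

\begin{proof}
If $n^*\le t$, then $n\le\nb+t$ and Proposition~\ref{prop:enum} applies. Otherwise some non-outlier has score zero in any solution, so it suffices to try each vote of size $m^*$ as the committee.
\end{proof}

\begin{lemma}\label{lem:dis}
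\textsc{Disapproval-Outliers} can be solved in time $O^*(3^{\nb+\mb+t})$.
\end{lemma}

\begin{proof}
While the matrix has an unmarked zero, pick one and branch: delete its row, delete its column, or mark it. The three actions have budgets $\nb$, $\mb$, and $t$, so the depth is at most $\nb+\mb+t$. Accept if no unmarked zero remains. In that event, the remaining votes and any $m^*$ remaining candidates form a solution. Conversely, given a solution, delete the row if it is an outlier, otherwise delete the column if it is outside the committee, and otherwise mark the zero. This branch respects the budgets and accepts.
\end{proof}

\subsection{\WO-hardness Results}

Given an election with sizes $n^*$ and $m^*$, we \emph{pad} it as follows. Add $2n$ empty votes and a set $D$ of $m^*$ new candidates. Then fill every vote of size less than $m^*$ up to size $m^*$ with arbitrary members of $D$. Write $S^+$ for the vote that results from $S$; the new votes all become $D$. The padded instance asks for $n^*+2n$ votes and $2m^*$ candidates, so $\nb$ and $\mb$ are unchanged.

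\begin{lemma}[Padding]\label{lem:pad}
The following are equivalent.
\begin{enumerate}
\item[(a)] In the original election, some committee of size $m^*$ is nested with at least $n^*$ votes.
\item[(b)] In the padded election, some set of exactly $2m^*$ candidates has net disapproval at most $0$ on some collection of exactly $n^*+2n$ votes.
\item[(c)] Statement (b) holds with ``at least'' in place of both occurrences of ``exactly''.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\subseteq\CC$ have size $m^*$. Since $|S^+\cap D|=m^*-\min(m^*,|S|)$, we have
\begin{equation}\label{eq:pad}
\net(X\cup D,S^+)=2\bigl(\min(m^*,|S|)-|X\cap S|\bigr).
\end{equation}
This is nonnegative, and it is zero precisely when $X$ and $S$ are nested. The empty votes are nested with every $X$, so (a) implies (b). Clearly (b) implies (c).

Now let candidates $Y$ and votes $\VV^*$ witness (c). The score $\net(Y,\VV^*)$ is a sum over the members of $Y$, each contributing its disapprovals minus its approvals in $\VV^*$. At least half the votes of $\VV^*$ equal $D$, because at most $n$ of them are original. Hence a candidate in $D$ contributes at most $0$, and a candidate in $\CC$ at least $0$. As $|Y|\ge2m^*$, we can choose $X\subseteq Y\cap\CC$ of size $m^*$, and then
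\[
\net(X\cup D,\VV^*)\le\net(Y,\VV^*)\le0.
\]
By~\eqref{eq:pad}, $S$ is nested with $X$ for every $S^+\in\VV^*$. At least $n^*$ of these votes are original, which gives (a).
\end{proof}

Both the padded instance and its transpose, with target $0$, ask a question that lies between (b) and (c). So under net disapproval, \emph{each of them is a yes-instance if and only if (a) holds}.

Let $(G,k)$ be an instance of \textsc{Clique}, and put $K=\binom k2$. We may assume $k\ge4$. Add $K+1$ disjoint edges on new vertices, which does not change the answer, and call the resulting graph $G=(U,E)$. Now $|U|>k$, and every vertex has degree at most $q:=|E|-K$. Since $k$ vertices span $K$ edges only when they form a clique,
\begin{equation}\label{eq:clique}
G\text{ has a $k$-clique}\iff\text{some $K$ edges have all their endpoints among $k$ vertices.}
\end{equation}
Put $N=3|U|-k$.

\begin{table}[h]
\centering
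\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Parameters & Minisum & Disapproval & Net disapproval\\ \hline
$n^*,\ m^*$ & $K(k-2)$ \ [1] & $K(k-2)$ \ [1] & $K(k-4)$ \ [1]\\
$n^*,\ \mb$ & $K(k-2)$ \ [1] & $0$ \ [3] & $0$ \ [3]\\
$\nb,\ m^*$ & $qN$ \ [2] & $0$ \ [3] & $0$ \ [3]\\
$\nb,\ \mb$ & $qN$ \ [2] & $qN$ \ [2] & $0$ \ [2]\\ \hline
\end{tabular}
\caption{Targets of the hard instances. Brackets give the step in the proof of Lemma~\ref{lem:hard}. Only the three entries $qN$ are not bounded in terms of $k$.}
\label{tbl:targets}
\end{table}

\begin{lemma}\label{lem:hard}
For each entry of Table~\ref{tbl:targets}, one can construct in polynomial time an instance of that column's rule which is a yes-instance if and only if $G$ has a $k$-clique. Its target is the given entry, and the two parameters of that row are at most $2K$.
\end{lemma}

\begin{proof}
\emph{Step 1: edges as votes.} Take candidates $U$ and votes $E$, with $n^*=K$ and $m^*=k$. By~\eqref{eq:scores}, each vote has minisum, disapproval, and net disapproval scores at least $k-2$, $k-2$, and $k-4$, respectively. These bounds are nonnegative, and each is attained precisely when the edge lies inside the committee. Thus the targets in the first row can be met precisely when $K$ edges lie inside a committee, which is~\eqref{eq:clique}. Complementing gives the minisum entry for $(n^*,\mb)$.

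\emph{Step 2: vertices as votes.} Take candidates $E$ and a vote $S_u=\{e\in E:u\in e\}$ for each $u\in U$, with $\nb=k$ and $\mb=K$. A committee has the form $E\setminus F$ with $|F|=K$, and its size is $q\ge|S_u|$. Hence it is nested with $S_u$ precisely when it contains $S_u$, that is, when $u$ is not an endpoint of an edge of $F$. So condition (a) of Lemma~\ref{lem:pad} is~\eqref{eq:clique}, and padding gives the net disapproval entry for $(\nb,\mb)$.

In this padded instance every vote has size $q$, the committee has size $2q$, and $N$ non-outliers are required. Minisum and disapproval are nonnegative, so for these rules we may keep exactly $N$ votes. By~\eqref{eq:scores} their totals are then $qN+\net$ and $qN+\frac12\net$. Each is at most $qN$ precisely when $\net\le0$, which is condition (b). This completes the last row. Complementing gives the minisum entry for $(\nb,m^*)$.

\emph{Step 3: the complement.} Complement the unpadded election of Step~2, so that $\nb=k$ and $m^*=K$. Condition (a) is still~\eqref{eq:clique}. Every vote now has size at least $m^*$, so a vote is nested with the committee precisely when its disapproval is $0$. This gives the disapproval entry for $(\nb,m^*)$. Padding gives the net disapproval entry, with $m^*=2K$.

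Transposing these two instances gives the two remaining entries for $(n^*,\mb)$. For net disapproval the answer is preserved by Lemma~\ref{lem:pad}. For disapproval it is preserved because dropping surplus rows or columns creates no zeros.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:ms}--\ref{thm:dis}]
The tractable cases follow from Proposition~\ref{prop:enum} and Lemmas~\ref{lem:ms} and~\ref{lem:dis}, since $m=m^*+\mb$ and $n=n^*+\nb$.

Let $\QQ$ be any other set of parameters. Choose the row of Table~\ref{tbl:targets} that has $\nb$ if and only if $\nb\in\QQ$, and has $\mb$ if and only if $\mb\in\QQ$. As $\QQ$ includes neither $\{m^*,\mb\}$ nor $\{n^*,\nb\}$, this row contains every member of $\QQ\setminus\{t\}$. If $t\in\QQ$, the entry is not $qN$: otherwise $\QQ$ would include $\{\nb,t\}$ under minisum or $\{\nb,\mb,t\}$ under disapproval, and these are tractable cases. So Lemma~\ref{lem:hard} bounds every member of $\QQ$ in terms of $k$, and the problem is \WO-hard.
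\end{proof}

\section{Concluding Remarks and Future Directions}

Table~\ref{tbl:targets} displays the whole classification. Without the target, all three rules are hard for all four pairs of size parameters. The target is large in just three entries, and in those entries Lemmas~\ref{lem:ms} and~\ref{lem:dis} show that bounding it makes the problem tractable.

Our reductions run in polynomial time, so they also show that the three problems are $\mathsf{NP}$-hard. We have not revisited the results of~\cite{DMN} on approximation or on elections with few approvals per vote or per candidate.

\paragraph{Future Directions} Padding creates large votes and widely approved candidates. It would be interesting to find an equally short treatment when these two quantities are also parameters, an extension proposed in~\cite{DMN}.

\begin{thebibliography}{DMN17}

\bibitem[DMN15]{DMN}
P.~Dey, N.~Misra, and Y.~Narahari.
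On choosing committees based on approval votes in the presence of outliers.
arXiv:1511.04190, 2015.

\bibitem[DMN17]{DMN17}
P.~Dey, N.~Misra, and Y.~Narahari.
Parameterized dichotomy of choosing committees based on approval votes in the presence of outliers.
In \emph{Proceedings of AAMAS 2017}, pages 42--50.

\bibitem[DF95]{DF}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem[FN01]{FN}
H.~Fernau and R.~Niedermeier.
An efficient exact algorithm for constraint bipartite vertex cover.
\emph{Journal of Algorithms}, 38:374--410, 2001.

\bibitem[Joh87]{Johnson}
D.~S. Johnson.
The NP-completeness column: An ongoing guide.
\emph{Journal of Algorithms}, 8:438--448, 1987.

\end{thebibliography}
\end{document}
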